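\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ls}[1]{[#1]_\infty}

\begin{document}

\title{Range-Only Safe and Secure Target Circumnavigation from Every Initial Condition in the Annulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unicycle robot that senses only its range to a target must converge to a prescribed distance without leaving a given annulus. The controller of Singh and Jain achieves this from almost every initial condition, while the remaining trajectories settle at a wrong distance. This paper removes the exceptional set. We work in the same setting: a stationary point target, known speed, exact range and no preset turn-rate limit. We give an analytic, time-invariant controller with one state which, at sufficiently high constant gain, is safe and converges exponentially to the desired distance from \emph{every} position in the annulus, heading and controller state. A variant whose gain grows with time needs only bounds on the speed. It converges from every such initial condition, inside a prescribed shrinking envelope, around any convex target of unknown shape that moves more slowly than the robot, provided the accelerations are bounded. The turn rate is bounded along each trajectory. Among locally Lipschitz controllers, we show that one state is the minimum, and that uniform convergence and a uniform turn-rate bound cannot hold together.
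\end{abstract}

\section{Introduction}
A robot that monitors a hazardous target should circle it at a fixed distance. Throughout the mission it must stay far enough away to be unharmed and close enough to sense the target. Following \cite{SJ}, we call these two requirements \emph{safety} and \emph{security}. Together they confine the robot to an annulus. The task is hardest when the range is the only information about the target, since the robot then does not know on which side the target lies.

Without the annulus, range-based circumnavigation is well studied. Existing methods include: (i) sliding-mode laws that use the range rate, and extend to moving targets and unsteady boundaries \cite{MTS,MH}; (ii) laws that recover the range rate with a sliding-mode filter \cite{Cao,Dong}; and (iii) derivative-free laws, which either command the heading directly \cite{MSS} or pass the range through a smooth filter \cite{Wang}. In particular, \cite{Wang} gives a smooth, globally convergent controller for a stationary target. For a maneuvering target, \cite{Dong} bounds the ultimate error when the robot starts far enough away.

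Among constrained designs, \cite{Bhati} uses the range rate and restricts the initial heading. The recent multi-robot design \cite{Multi} also controls the speed, and assumes that the initial sense of rotation is known. The closest work is that of Singh and Jain \cite[Theorem~2]{SJ}, whose one-state controller is safe and secure from every initial condition in the annulus. An earlier version of \cite{SJ} also asserted convergence from all of them. The current version corrects this to almost global convergence, because the closed loop has a saddle, a clockwise orbit whose radius is smaller than the desired one. It further points out a topological obstruction to doing better by continuous feedback (see also \cite{BB}). That obstruction forbids a single globally asymptotically stable equilibrium. It does not force the saddle to have the wrong radius, and this is our starting point.

\begin{itemize}[leftmargin=*]
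\item \emph{Summary of Contributions:} Our main result, Theorem~\ref{thm:main}, solves the problem of \cite{SJ} from every admissible initial condition. The controller is analytic and time-invariant, has one state, and uses the same measurements as \cite{SJ}. Convergence is exponential, at a rate that can be made arbitrarily large. To our knowledge, no continuous controller was known to solve this problem without an exceptional set. Theorem~\ref{thm:env} uses a growing gain to obtain exact convergence, again from every admissible initial condition, when the speed is unknown and the target is a slower convex body with bounded acceleration. Theorems~\ref{thm:b1} and~\ref{thm:b2} bound the turn rate, and Theorem~\ref{thm:lim} identifies limitations shared by all locally Lipschitz designs.

\item \emph{Main Features:} (a) The filter has two rest points at the desired range, which supply the two curvatures needed for the two senses of rotation. (b) Safety follows from a locking property of the heading, and therefore survives target motion. (c) Unlike in \cite{SJ}, the gains are not arbitrary. As in \cite{SJ}, the turn rate is not limited in advance, which is unavoidable if the robot may start arbitrarily close to a boundary and facing it. (d) Several ingredients are borrowed. The first-order filter comes from \cite{Wang,SJ}, and we use the arc-length time scale as in \cite{SJ}. A saturated proportional term is used to trap the heading in \cite{MTS,Dong}. The logarithmic error transformation and the shrinking envelope come from prescribed performance and funnel control \cite{BR,IRS,LT}. Filter-based funnel controllers \cite{DSB} need a well-defined relative degree, which the range lacks whenever the robot moves radially.
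\end{itemize}

\paragraph*{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $J$ for the rotation by $\pi/2$. For a signal $f$, $\ls{f}$ is the essential upper limit of $|f|$ at infinity. Differential equations involving Lipschitz signals hold almost everywhere, and ``almost every'' refers to Lebesgue measure. The following elementary lemma is proved in the Appendix. Its first part is the locking property of Adler's equation \cite{Adler}.

\begin{lemma}\label{lem:scalar}
Let $x$ be locally absolutely continuous on $[s_0,\infty)$, let $\lambda,e$ be measurable and locally bounded, and let $\lambda_0>0$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $x'=-\lambda(\sin x-e)$, $\lambda\ge\lambda_0$ and $\ls{e}<1$, then $\ls{x-j\pi}\le\arcsin\ls{e}$ for some integer $j$.
\item Let $x$ be bounded and $x'=-\lambda(x-e)$, where either $\lambda\ge\lambda_0$ throughout or $\lambda\le-\lambda_0$ throughout. Then, for $s\ge s_1\ge s_0$,
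\[
|x(s)|\le {\rm e}^{-\lambda_0(s-s_1)}|x(s_1)|+\sup_{[s_1,\infty)}|e| .
\]
In particular, $\ls{x}\le\ls{e}$.
\end{enumerate}
\end{lemma}

\section{System Model, Problem Description and Solution Methodology}

\subsection{System Model and Problem Description}
The robot has position $p\in\mathbb R^2$ and heading $\theta$, and obeys
\begin{equation}\label{model}
\dot p=v(t)[\cos\theta,\ \sin\theta]^\top,\qquad \dot\theta=\omega .
\end{equation}
The turn rate $\omega$ is the only input. To treat both results together, we let the target be a rigid body $\mathcal T(t)=p_T(t)+{\rm e}^{\vartheta(t)J}\mathcal T_0$, where $\mathcal T_0$ is nonempty, compact and convex. Its velocity field is $v_T(t,q)\triangleq\dot p_T+\dot\vartheta J(q-p_T)$. The robot measures $r\triangleq\operatorname{dist}(p,\mathcal T(t))$. The setting of \cite{SJ} is that of a \emph{stationary point target}.

We fix radii $0<r_i<d<r_o$, and put $\delta_a\triangleq d-r_i$ and $\delta_b\triangleq r_o-d$.

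\begin{assumption}\label{as1}
The initial range satisfies $r_i<r(0)<r_o$.
\end{assumption}

\begin{assumption}\label{as2}
The speed is continuous, with known bounds $0<v_{\min}\le v(t)\le v_{\max}$.
\end{assumption}

\begin{assumption}\label{as3}
The derivatives $\dot p_T$ and $\dot\vartheta$ are globally Lipschitz. For a known $\bar w<v_{\min}$, we have $\|v_T(t,q)\|\le\bar w$ whenever $\operatorname{dist}(q,\mathcal T(t))\le r_o$. If $\bar w>0$, then $v$ is globally Lipschitz.
\end{assumption}

The Lipschitz constants and the set $\mathcal T_0$ are unknown. For a stationary target, Assumption~\ref{as3} holds with $\bar w=0$. An initial condition is \emph{admissible} if it satisfies Assumption~\ref{as1}, so the heading and the controller state are arbitrary.

\begin{problem}\label{prob}
Design $\omega$ so that, from every admissible initial condition, $r_i<r(t)<r_o$ for all $t\ge0$ and $r(t)\to d$.
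\end{problem}

\subsection{Solution Methodology}
Let $\mathbf n=[\cos\nu,\sin\nu]^\top$ point from the nearest point of the target to the robot. Put $\alpha\triangleq\theta-\nu-\pi/2$ and $w\triangleq-\mathbf n^\top v_T(t,p)$, with all angles lifted continuously to $\mathbb R$. Since $\mathbf n$ is the gradient of the distance,
\begin{equation}\label{rel}
\dot r=w-v\sin\alpha,\qquad \dot\alpha=\omega-\dot\nu,\qquad |w|\le\bar w .
\end{equation}
For a stationary point target, $w=0$ and $\dot\nu=v\cos\alpha/r$. Thus $\alpha=0$ is counterclockwise motion and $\alpha=\pi$ is clockwise motion.

The identity minus the projection onto a convex set is $1$-Lipschitz. Hence $\mathbf n$ is a $(1/r_i)$-Lipschitz function of $p$ on $\{r\ge r_i\}$. Assumption~\ref{as3} gives $|\dot\vartheta|\le\bar w/r_o$ and bounds $\dot p_T$. Consequently, while $r_i<r<r_o$, the signals $\nu$, $w$ and $w/v$ are Lipschitz in time, with constants independent of the trajectory.

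\begin{remark}\label{rem:passive}
No retuning of the composite Lyapunov design of \cite{SJ} solves Problem~\ref{prob}. That design has the form $\omega=(v/r)\,\partial_rP(r,z)$, where $P$ is $\mathcal C^1$ with compact sublevel sets and the filter is at rest wherever $\partial_zP=0$. (In the notation of \cite{SJ}, $P=r^2/(2d)+k_2V_r+k_1\int_0^\beta\Omega$.) Minimizers of $P-r$ and of $P+r$ then give circular motions in the two senses. If both had $r=d$, both would minimize $P(d,\cdot)$. One point would then minimize both functions, giving $\partial_rP=1$ and $\partial_rP=-1$ there.
\end{remark}

We use the barrier as a change of coordinates and of time. Let $\psi:[0,\infty)\to(0,1]$ be $\mathcal C^1$ and nonincreasing, with $\psi(0)=1$. For $K>0$ and $\xi\triangleq(r-d)/\psi\in(-\delta_a,\delta_b)$, define
\begin{equation}\label{yG}
y\triangleq K\ln\frac{1+\xi/\delta_a}{1-\xi/\delta_b},\qquad
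G\triangleq\frac{\partial y}{\partial r}=\frac{K\varphi(\xi)}{\psi},
\end{equation}
where $\varphi(\xi)\triangleq(\delta_a+\xi)^{-1}+(\delta_b-\xi)^{-1}$. With $\ell\triangleq(r_o-r_i)/4$, we have $\varphi\ge1/\ell$ and $|d\varphi/d\xi|\le\varphi^2$. Therefore
\begin{equation}\label{facts}
G\ge\frac K{\ell\psi},\qquad |\xi|\le\frac{\ell|y|}K,\qquad
\Big|\frac{d\ln\varphi}{dy}\Big|\le\frac1K .
\end{equation}
Both of our controllers derive from the law
\begin{subequations}\label{law}
\begin{align}
\omega&=G\,[\kappa(y-R(z))+k\tanh z],\\
\dot z&=\kappa G\,(y-R(z)),
\end{align}
\end{subequations}
where $z\in\mathbb R$, $\kappa,k>0$, and $R$ is smooth with $b\triangleq\sup_z|R(z)-z|<\infty$.

From now on, a prime denotes differentiation with respect to $s\triangleq\int_0^tG\,dt$. With $\beta\triangleq y-z$, the closed loop becomes
\begin{subequations}\label{loop}
\begin{align}
y'&=w-\xi\dot\psi-v\sin\alpha,\label{ly}\\
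\beta'&=-\kappa\beta+y'+\kappa(R(z)-z),\label{lb}\\
(z-\alpha)'&=-k\tanh z+\dot\nu/G .\label{lz}
\end{align}
\end{subequations}
The boundary now lies at $|y|=\infty$, and the term $\dot\nu/G$ vanishes there.

\section{Lyapunov Functions and Controller Design}
We first show that \eqref{law} is safe and selects a sense of rotation. We then construct a Lyapunov function for each sense, and present the two controllers.

\subsection{Safety and Locking of the Heading}
We require the speed margin
\begin{equation}\label{mu}
\mu\triangleq1-\frac{\bar w+\max\{\delta_a,\delta_b\}\sup|\dot\psi|}{v_{\min}}
\end{equation}
to be positive, and the gains to satisfy
\begin{equation}\label{gains}
2v_{\max}/\kappa+b\le\mu/8,\qquad 0<k\le\mu v_{\min}/8 .
\end{equation}

\begin{lemma}\label{lem:safe}
Let Assumptions~\ref{as1}--\ref{as3} and \eqref{gains} hold. Then:
\begin{enumerate}[leftmargin=*,label=(\alph*)]
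\item Every solution of \eqref{model}, \eqref{law} exists for all $t\ge0$, and satisfies
\begin{equation}\label{envelope}
d-\delta_a\psi(t)<r(t)<d+\delta_b\psi(t).
\end{equation}
\item If $\ls{\dot\nu/G}<k$, then $\alpha,y,z$ are bounded, and there is an integer $j$ with $\ls{\alpha-j\pi}\le\arcsin(1-\mu/2)$.
\end{enumerate}
\end{lemma}

We call $\varsigma\triangleq(-1)^j$ the \emph{sense} of the solution.

\begin{proof}
The closed loop is locally Lipschitz in $(p,\theta,z)$ on the region \eqref{envelope}. Take a maximal solution in this region, defined on $[0,T)$. Since $|w-\xi\dot\psi|\le(1-\mu)v$, we have $|y'|\le2v_{\max}$. Then \eqref{lb} and \eqref{gains} give
\begin{equation}\label{beta}
|\beta(s)|\le|\beta(0)|{\rm e}^{-\kappa s}+\mu/8 .
\end{equation}
By \eqref{ly} and \eqref{lz}, the angle $\sigma\triangleq\alpha+\beta$ satisfies
\begin{equation}\label{adler}
\begin{gathered}
\sigma'=-v(\sin\sigma-e),\\
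e\triangleq\frac{w-\xi\dot\psi+k\tanh z-\dot\nu/G}{v}+\sin\sigma-\sin\alpha .
\end{gathered}
\end{equation}

Suppose that $s\to\infty$ as $t\to T$, and that $\ls{\dot\nu/G}<k$ in the $s$-scale. As $|\sin\sigma-\sin\alpha|\le|\beta|$, we get $\ls e\le1-5\mu/8$. Lemma~\ref{lem:scalar}(a) provides an integer $j$ with
\[
\ls{\alpha-j\pi}\le\arcsin(1-\tfrac{5\mu}8)+\tfrac\mu8\le\arcsin(1-\tfrac\mu2).
\]
In particular, $\alpha$ is bounded. By \eqref{lz}, $|z-\alpha|$ decreases whenever both $s$ and $|z-\alpha|$ are large. Hence $z$ and $y=z+\beta$ are bounded.

Now assume $T<\infty$. Since $r$ is Lipschitz, $\xi$ has a limit at $T$. If this limit lay in $(-\delta_a,\delta_b)$, then $y$ and $G$ would be bounded. So would $z$ and $\omega$, and the solution could be continued. Therefore $|y|\to\infty$ and $G\to\infty$. Because $|y'|\le2v_{\max}$, this forces $s\to\infty$, and also $\dot\nu/G\to0$. The preceding paragraph then shows that $y$ is bounded, a contradiction. This proves (a). Finally, $s\ge Kt/\ell\to\infty$, so the same paragraph proves (b).
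\end{proof}

\subsection{Construction of Lyapunov Functions}
For the main result, we choose $\kappa=32$ and, for $\epsilon>0$,
\begin{equation}\label{R}
R(z)\triangleq\frac{(z-\epsilon)(z+\epsilon)^2}{\epsilon^2+(z+\epsilon)^2}.
\end{equation}
With $u=1+z/\epsilon$, we have $R(z)-z=-\epsilon-\epsilon(u-2)/(1+u^2)$, so $b\le4\epsilon$. At $r=d$ the filter has two rest points, $z=\pm\epsilon$. The zero at $-\epsilon$ is double, so $R$ changes sign only at $\epsilon$. This keeps the counterclockwise motion dissipative.

For $\varsigma=\pm1$, put $R_\varsigma(x)\triangleq R(x+\varsigma\epsilon)$, and note that $|R_\varsigma(x)|\le2|x|$. The fast part of the closed loop will be
\begin{equation}\label{fast}
x'=\kappa(y-R_\varsigma(x)),\qquad y'=-\varsigma x .
\end{equation}

\begin{lemma}\label{lem:F}
There is an absolute constant $C_0$ with the following property. For each $\epsilon>0$ and $\varsigma=\pm1$, some $\mathcal C^1$ function $F$ on $\mathbb R^2$ satisfies $F(0,0)=0$ and, along \eqref{fast},
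\[
\|\nabla F\|\le C_0\sqrt{x^2+y^2},\qquad F'\le-(x^2+y^2).
\]
If $\varsigma=1$, then also $F\ge(x^2+y^2)/C_0$.
\end{lemma}

\begin{proof}
If $F$ works for $\epsilon=1$, then $\epsilon^2F(x/\epsilon,y/\epsilon)$ works for $\epsilon$. So let $\epsilon=1$.

For $\varsigma=-1$, put $W\triangleq xy-\int_0^xR_{-1}$. Then $W'=x^2+\kappa(y-R_{-1}(x))^2$. Since $y^2\le2(y-R_{-1}(x))^2+8x^2$, we may take $F=-9W$.

For $\varsigma=1$, we have $R_1(x)=m(x)x$, where $0\le m\le1$, and $m\ge1/2$ for $x\ge0$. Write $x_+\triangleq\max\{x,0\}$. The energy $E\triangleq y^2+x^2/\kappa$ satisfies $E'=-2mx^2\le-x_+^2$. Let $E_0$ be its initial value, and let $L\ge1$. Then
\[
\int_0^Lx_+\le\sqrt{LE_0},\quad
\Big|\int_0^Lx\Big|=|y(L)-y(0)|\le2\sqrt{E_0}.
\]
Since $|x|=2x_+-x$, we obtain $\int_0^L|x|\le4\sqrt{LE_0}$. As $|x|,|y|\le\sqrt{\kappa E_0}$, it follows that $\int_0^L(x^2+|xy|)=O(\sqrt L\,E_0)$, with an absolute constant. Integrating $(xy)'=\kappa y^2-\kappa mxy-x^2$ gives the same estimate for $\int_0^Ly^2$. Hence
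\[
LE(L)\le\int_0^LE=O(\sqrt L\,E_0).
\]
For a suitable absolute $L$, every solution thus has $E(L)\le E_0/2$. So the origin is globally exponentially stable.

The vector field is $\mathcal C^1$ with bounded Jacobian. For such a field, global exponential stability yields a $\mathcal C^1$ Lyapunov function with quadratic upper and lower bounds, a linearly bounded gradient, and derivative at most a negative multiple of $x^2+y^2$ \cite[Theorem~4.14]{Khalil}. A multiple of this function is the required $F$.
\end{proof}

\subsection{Controller Design}

\subsubsection{Availability of the range and the robot's own speed}
Take $\psi\equiv1$, the function $R$ of \eqref{R}, and
\begin{equation}\label{tuning}
\kappa=32,\qquad K=\epsilon^{-2},\qquad k=\frac1{dK\varphi(0)\tanh\epsilon}.
\end{equation}
Now $y$ and $G$ are fixed analytic functions of $r\in(r_i,r_o)$. As in \cite{SJ}, we multiply the law by the speed:
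\begin{subequations}\label{ctrl}
\begin{align}
\omega&=v\,G(r)\,[\kappa(y(r)-R(z))+k\tanh z],\\
\dot z&=v\,\kappa G(r)\,(y(r)-R(z)).
\end{align}
\end{subequations}
The value of $k$ makes $\omega=\pm v/d$ at $(r,z)=(d,\pm\epsilon)$.

\begin{theorem}\label{thm:main}
Consider a stationary point target under Assumption~\ref{as2}. There are $\epsilon_0,\gamma>0$, depending only on $r_i,d,r_o$, such that for $0<\epsilon\le\epsilon_0$ the controller \eqref{ctrl} solves Problem~\ref{prob}. More precisely:
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item From every admissible initial condition, $r_i<r(t)<r_o$ for all $t\ge0$.
\item For every admissible initial condition, there are $\varsigma\in\{1,-1\}$ and $C<\infty$ such that each of
\[
|r-d|,\ \ |\sin\alpha|,\ \ |\cos\alpha-\varsigma|,\ \ |z-\varsigma\epsilon|,\ \ |\omega-\varsigma v/d|
\]
is at most $C{\rm e}^{-\gamma v_{\min}t/\epsilon}$ for all $t\ge0$.
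\item The counterclockwise equilibrium $(r,\alpha,z)=(d,0,\epsilon)$ is locally exponentially stable, and $\varsigma=1$ on an open set of admissible initial conditions of full measure.
\end{enumerate}
\end{theorem}

\begin{proof}
In the arc-length scale $\tau\triangleq\int_0^tv\,dt$, the closed loop is \eqref{model}, \eqref{law} with unit speed. We work in that scale, so that $v\equiv1$, $\mu=1$ and $s=\int G\,d\tau$. The constants in $O(\cdot)$ depend only on the radii.

We have $\dot\nu/G=h\cos\alpha$, where $h\triangleq1/(rG)\le\ell\epsilon^2/r_i$. By \eqref{tuning}, $k=O(\epsilon)$ and $h/k=O(\epsilon)$. For small $\epsilon$, therefore, \eqref{gains} holds and $h\le k/2$. Lemma~\ref{lem:safe} proves (a), and provides $j$ and $\varsigma=(-1)^j$. Put $a\triangleq\alpha-j\pi$.

\emph{Step 1: Every solution approaches one of the two circular motions within $O(\epsilon)$.} Since $|y'|\le|a|$, \eqref{lb} gives $\ls\beta\le\ls a/32+4\epsilon$. In \eqref{adler}, $|e|\le|\beta|+2k$. By Lemma~\ref{lem:scalar}(a) and $\arcsin u\le2u$,
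\[
\ls a\le3\ls\beta+4k\le\tfrac3{32}\ls a+12\epsilon+4k .
\]
Thus $\ls a$ and $\ls\beta$ are $O(\epsilon)$. Next, \eqref{lz} gives
\[
\ls{z-a}\le\ls a+\operatorname{artanh}(\sup h/k)=O(\epsilon),
\]
because, for large $s$, $|z-a|$ decreases at a rate bounded away from zero while it exceeds this bound by a fixed amount. Hence there is $C_1\ge2$, depending only on the radii, such that every solution eventually stays in
\[
\mathcal N\triangleq\{|a|+|y|+|z|\le C_1\epsilon\}.
\]

\emph{Step 2: Separation of a slow variable.} Put $x\triangleq z-\varsigma\epsilon$. The exact equations are
\begin{equation}\label{exact}
\begin{gathered}
y'=-\varsigma\sin a,\qquad x'=\kappa(y-R_\varsigma(x)),\\
(a-x)'=k\tanh(x+\varsigma\epsilon)-\varsigma h\cos a .
\end{gathered}
\end{equation}
Define $\chi\triangleq a-x+\varsigma ky$ and $N\triangleq(x^2+y^2+\chi^2)^{1/2}$, so that $|a|\le3N$. On $\mathcal N$, Taylor's theorem, \eqref{facts} and \eqref{tuning} give
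\begin{align*}
\tanh(x+\varsigma\epsilon)&=\varsigma\tanh\epsilon+x+O(\epsilon^2N),\\
(h/k)\cos a&=\tanh\epsilon+O(\epsilon^2N),\\
\sin a&=a+O(\epsilon^2N).
\end{align*}
Hence $\chi'=k(x-a+O(\epsilon^2N))$. Since $k=O(\epsilon)$, we obtain
\begin{equation}\label{slow}
y'=-\varsigma(x+\chi)+O(\epsilon N),\qquad
\chi'=k(-\chi+O(\epsilon N)).
\end{equation}
The equation for $x$ is that of \eqref{fast}, with no approximation.

\emph{Step 3: Exponential convergence in either sense.} With $F$ from Lemma~\ref{lem:F}, consider the composite function
\[
U\triangleq F(x,y)+\frac{C_0^2+1}{4k}\,\chi^2 .
\]
On $\mathcal N$, for small $\epsilon$, \eqref{slow} yields
\begin{align}
U'&\le-(x^2+y^2)+C_0|\chi|\sqrt{x^2+y^2}\nonumber\\
&\qquad-\tfrac12(C_0^2+1)\chi^2+O(\epsilon N^2)\nonumber\\
&\le-\tfrac12N^2+O(\epsilon N^2)\le-\tfrac14N^2 .\label{Udot}
\end{align}
Also $|U|=O(N^2/k)$, so $U'\le-2\gamma_0k|U|$ for some $\gamma_0>0$ independent of $\epsilon$.

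The function $U$ is indefinite when $\varsigma=-1$. However, it cannot be negative once the solution stays in $\mathcal N$, since it would then tend to $-\infty$. Thus $U\ge0$ eventually, and $U$ decays at least as fast as ${\rm e}^{-2\gamma_0ks}$. By \eqref{Udot}, $\int_s^\infty N^2\le4U(s)$. Moreover $|(N^2)'|=O(N^2)$, so $N^2(s)=O(\int_s^{s+1}N^2)$. Hence $N$ decays at least as fast as ${\rm e}^{-\gamma_0ks}$. Finally,
\[
ks\ge\frac{kK\tau}{\ell}\ge\frac{v_{\min}t}{\ell d\varphi(0)\epsilon}.
\]
Since $r$ and $\omega/v$ are smooth functions of $(x,y)$, equal to $d$ and $\varsigma/d$ at the origin, this proves (b).

\emph{Step 4: The two equilibria.} For $\varsigma=1$, $U$ lies between two positive multiples of $N^2$. So \eqref{Udot} gives local exponential stability, and the basin is open. For $\varsigma=-1$, the derivative of $R_{-1}$ vanishes at $0$. The Jacobian of \eqref{exact} in the variables $(y,x,a)$ is therefore
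\[
\begin{bmatrix}0&0&1\\ \kappa&0&0\\ *&k\operatorname{sech}^2\epsilon&0\end{bmatrix}.
\]
It has zero trace and positive determinant. So one eigenvalue is positive, and the other two have negative sum and positive product. The equilibrium is a hyperbolic saddle. By the stable manifold theorem, the states converging to it form an immersed surface in the $(r,\alpha,z)$-space, which has measure zero. As $(r,\nu,\alpha,z)$ are smooth coordinates for $(p,\theta,z)$, statement (c) follows.
\end{proof}

\subsubsection{Availability of the range alone}
We now drop the knowledge of $v(t)$, and allow any target satisfying Assumption~\ref{as3}. We apply \eqref{law} directly, with
\begin{equation}\label{tuning2}
R(z)=z,\ \ K=1,\ \ \kappa\ge\frac{16v_{\max}}\mu,\ \ 0<k\le\frac{\mu v_{\min}}8 .
\end{equation}

\begin{theorem}\label{thm:env}
Let Assumptions~\ref{as2} and~\ref{as3} hold. Let $\psi$ satisfy $\mu>0$, $\psi\to0$ and $\dot\psi\to0$. Under \eqref{law} and \eqref{tuning2}, from every admissible initial condition:
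\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item The envelope \eqref{envelope} holds for all $t\ge0$, so Problem~\ref{prob} is solved.
\item As $t\to\infty$, $r-d=O(\psi^2)$, and $\dot r,y,z$ are $O(\psi)$, with constants depending on the solution.
\item In the frame attached to the target, the robot circles it infinitely often, eventually in a fixed sense $\varsigma$.
\end{enumerate}
Moreover, $\varsigma=1$ for almost every admissible initial condition.
\end{theorem}

For example, $\psi={\rm e}^{-\lambda t}$ is allowed whenever $0<\lambda\max\{\delta_a,\delta_b\}<v_{\min}-\bar w$. So is $\psi={\rm e}^{-\lambda t^2}$ for small $\lambda>0$.

\begin{proof}
Lemma~\ref{lem:safe} gives (a). Since $G\ge1/(\ell\psi)\to\infty$, it also shows that $\alpha,y,z$ are bounded, and provides $j$ and $\varsigma$. Define
\begin{equation}\label{star}
\alpha^\star\triangleq j\pi+\varsigma\arcsin(w/v),\qquad
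\theta^\star\triangleq\nu+\pi/2+\alpha^\star .
\end{equation}
This is the heading of sense $\varsigma$ that keeps the range constant. As $|w/v|\le1-\mu$, we have $|\dot\theta^\star|\le M$ for a constant $M$ independent of the solution. Put $a\triangleq\alpha-\alpha^\star=\theta-\theta^\star$.

Note that $\sqrt{1-(1-\mu/2)^2}>\mu/2$. By Lemma~\ref{lem:safe}(b) and the mean value theorem, for all large $s$,
\[
\dot r=-c\,a,\qquad c_0\triangleq\mu v_{\min}/2\le\varsigma c(s)\le v_{\max}.
\]
In particular, $|c|/\kappa\le1/16$ and $k/|c|\le1/4$. Since $z$ is bounded, $\tanh z=g(s)z$, with $g\le1$ bounded below by a positive constant. Set $f_1\triangleq-\xi\dot\psi$, $f_2\triangleq\dot\theta^\star/G$, and
\[
x_1\triangleq\beta,\qquad x_2\triangleq a+\beta,\qquad x_3\triangleq z-a .
\]
Then \eqref{loop} takes the form
\begin{equation}\label{three}
\begin{aligned}
x_1'&=-\kappa(x_1-e_1),& e_1&=(f_1-ca)/\kappa,\\
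x_2'&=-c(x_2-e_2),& e_2&=x_1+(kgz+f_1-f_2)/c,\\
x_3'&=-kg(x_3-e_3),& e_3&=-a+f_2/(kg).
\end{aligned}
\end{equation}
We use the norm $|x|_*\triangleq\max\{|x_1|,|x_2|/7,|x_3|/10\}$. It satisfies $|a|\le8|x|_*$ and $|y|,|z|\le18|x|_*$. Apart from the terms in $f_1$ and $f_2$, the quantities $|e_1|,|e_2|,|e_3|$ are thus at most $0.5|x|_*$, $5.5|x|_*$ and $8|x|_*$. Therefore
\begin{equation}\label{smallgain}
|e|_*\le0.8|x|_*+O(|f_1|+|f_2|).
\end{equation}
By \eqref{facts}, $|f_1|\le18\ell|\dot\psi|\,|x|_*$ and $|f_2|\le M\ell\psi$.

Let $N(s)\triangleq\sup_{[s,\infty)}|x|_*$, which is finite. Lemma~\ref{lem:scalar}(b) applies to each row of \eqref{three}, for either sign of $c$. Regard $\psi$ as a function of $s$. For a fixed large $L$, some $C$, and all large $s$, we get
\[
N(s+L)\le0.9N(s)+C\psi(s).
\]
Since $|(\ln\psi)'|\le\ell|\dot\psi|\to0$, we have $\psi(s)/\psi(s+L)\to1$. So $\hat N\triangleq N/\psi$ eventually satisfies $\hat N(s+L)\le0.95\hat N(s)+2C$, and is bounded. Thus $a,y,z,\dot r$ are $O(\psi)$, and $|r-d|\le\ell\psi|y|=O(\psi^2)$. This proves (b).

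The relative velocity $\dot p-v_T$ has component $\dot r\to0$ along $\mathbf n$. Since $a\to0$, its component along $\varsigma J\mathbf n$ is at least
\[
\sqrt{v^2-w^2}-\sqrt{\bar w^2-w^2}-o(1)\ge v_{\min}-\bar w-o(1).
\]
For a point $q$ fixed in the target, $\|p-q\|$ is bounded, and convexity gives $\mathbf n^\top(p-q)\ge r>r_i$. Hence, in the target's frame, the angular velocity of $p-q$ eventually has sign $\varsigma$ and is bounded away from zero. This proves (c). The last assertion is proved in the Appendix.
\end{proof}

\section{Analysis of Post-Design Signals}
The gain $G$ is unbounded near the boundary and, in Theorem~\ref{thm:env}, also in time. We show that the turn rate is nevertheless bounded under both controllers.

\begin{theorem}[Known speed]\label{thm:b1}
In Theorem~\ref{thm:main}, let the initial condition range over a compact admissible set. Then $z$ and $\omega$ are bounded, and $r$ stays in a compact subset of $(r_i,r_o)$, uniformly over this set and over $t\ge0$.
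\end{theorem}

\begin{proof}
We use the time scale of the proof of Theorem~\ref{thm:main}. By \eqref{beta}, $\beta$ is uniformly bounded, and $|\beta|\le1/4$ after a common time $s_1$. Since $|y'|\le1$, both $y$ and $z$ are uniformly bounded on $[0,s_1]$.

After $s_1$, we have $|e|\le1/4+2k\le1/2$ in \eqref{adler}. So $\sigma$ cannot cross $\pi/2+2\pi\mathbb Z$ upwards, nor $-\pi/2+2\pi\mathbb Z$ downwards. It follows that $|\alpha-\alpha(s_1)|\le2\pi+1/2<7$. Recall that $h/k\le1/2<\tanh1$. By \eqref{lz}, $|z-\alpha+\alpha(s_1)|$ decreases whenever it is at least $8$. Hence $|z|\le\max\{|z(s_1)|,8\}+7$. This bounds $y$, and with it $G$ and $\omega$.
\end{proof}

\begin{theorem}[Unknown speed]\label{thm:b2}
Along every solution in Theorem~\ref{thm:env}, and for every bounded Lipschitz function $\omega_0(t)$,
\begin{equation}\label{ultimate}
\ls{\omega-\omega_0}\le\frac{15v_{\max}}{\mu v_{\min}}\,\ls{\dot\theta^\star-\omega_0},
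\end{equation}
where $\theta^\star$ is given by \eqref{star}. In particular, $\omega$ is bounded, and its ultimate bound $15Mv_{\max}/(\mu v_{\min})$ does not depend on the initial condition.
\end{theorem}

\begin{proof}
Let $G_0\triangleq\varphi(0)/\psi$. Then $G/G_0\to1$, $G_0'/G_0\to0$ and $\omega_0'\to0$. By the proof of Theorem~\ref{thm:env}, the signals
\[
\hat\beta\triangleq G_0\beta,\qquad \hat a\triangleq G_0a,\qquad \hat z\triangleq G_0z-\omega_0/k
\]
are bounded. Up to terms that tend to zero, they satisfy \eqref{three} with $g=1$, $f_1=0$ and $f_2=\dot\theta^\star-\omega_0$. With $\Delta\triangleq\ls{\dot\theta^\star-\omega_0}$, Lemma~\ref{lem:scalar}(b) gives
\begin{gather*}
\kappa\ls{\hat\beta}\le v_{\max}\ls{\hat a},\qquad
k\ls{\hat z}\le2k\ls{\hat a}+\Delta,\\
\ls{\hat a}\le2\ls{\hat\beta}+\frac{k\ls{\hat z}+\Delta}{c_0}\le\frac58\ls{\hat a}+\frac{2\Delta}{c_0}.
\end{gather*}
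So $\ls{\hat a}\le32\Delta/(3\mu v_{\min})$. Since $\omega-\omega_0=\kappa\hat\beta+k\hat z+o(1)$, we obtain $\ls{\omega-\omega_0}\le(v_{\max}+2k)\ls{\hat a}+\Delta$. As $2k\le v_{\max}/4$, \eqref{ultimate} follows. The last assertion is the case $\omega_0=0$.
\end{proof}

\begin{remark}
For a stationary point target and a Lipschitz speed, we may take $\omega_0=\varsigma v/d$. Then \eqref{ultimate} gives $\omega-\varsigma v/d\to0$, although the controller never receives $v$.
\end{remark}

\section{Limits of Locally Lipschitz Controllers}
The following limitations already arise for the simplest target. Part (b) is a quantitative form of the obstruction in \cite{SJ,BB}.

\begin{theorem}\label{thm:lim}
Consider a stationary point target under Assumption~\ref{as2}, and a controller $\dot z=P(t,r,z)$, $\omega=Q(t,r,z)$ with $z\in\mathbb R^n$. Let $P,Q$ be continuous, and locally Lipschitz in $(r,z)$.
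\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $n=0$, the initial conditions from which the robot stays in the annulus and $r\to d$ have measure zero.
\item Fix $p(0)$ and $z(0)$. Suppose that, for every $\theta(0)$, the robot stays in the annulus forever with $|\omega|\le\bar\omega$. Put $\Lambda\triangleq\bar\omega+v_{\max}/r_i$. Then, for every $t_0\ge0$,
\[
\sup_{\theta(0)}\ \sup_{t\ge t_0}|r(t)-d|\ge v_{\min}/(2\Lambda).
\]
\item Let $v_{\min}<v_{\max}$. Suppose that $P,Q$ do not depend on the speed profile, and are bounded and Lipschitz on each compact subset of $(r_i,r_o)\times\mathbb R^n$, uniformly in $t$. Then, for some smooth Lipschitz speed satisfying Assumption~\ref{as2}, no solution has both $z$ bounded and $r\to d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The vector field $(-v\sin\alpha,\ Q(t,r)-v\cos\alpha/r)$ has zero divergence with respect to $r\,dr\,d\alpha$. So its flow preserves this measure. The initial states for which $|r(t)-d|\le\rho$ for all $t\ge m$ therefore have measure at most $4\pi d\rho$. These sets increase with $m$. Let $m\to\infty$, and then $\rho\to0$.

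(b) The circle map $\theta(0)\mapsto\alpha(t_0)$ is homotopic to a rotation, and hence is onto. Choose $\theta(0)$ with $\alpha(t_0)=\pi/2$. Since $|\dot\alpha|\le\Lambda$, we have $\dot r(t_0+u)\le-v_{\min}\cos\Lambda u$ for $0\le u\le\pi/(2\Lambda)$. The range thus falls by at least $v_{\min}/\Lambda$ on this interval.

(c) Put $t_j\triangleq j(n+1)$, and let $(m_j)$ list every positive integer infinitely often. Let $\mathcal B_j\subset\mathbb R^n$ be the closed ball of radius $m_j$ about the origin, and $\Pi_j$ the projection onto it. For $\zeta\in\mathcal B_j$, solve $\dot z=P(t,d,\Pi_jz)$ with $z(t_j)=\zeta$. Let $H_j(\zeta)\in\mathbb R^{n+1}$ list the integrals of $d\cdot Q(t,d,\Pi_jz)$ over the $n+1$ consecutive unit intervals of $[t_j,t_{j+1}]$.

By Gronwall's inequality, $H_j$ has a Lipschitz constant depending only on $m_j$. So $\pm H_j(\mathcal B_j)$ is covered by $O(\rho^{-n})$ balls of radius $\rho$, and its $\rho$-neighborhood has volume $O(\rho)$.

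On each unit interval, let $v$ be $(v_{\min}+v_{\max})/2$ plus a small multiple of a fixed smooth bump. The vector $I_j$ of the $n+1$ integrals of $v$ can then be chosen freely in a fixed cube. Choose it at distance at least $\rho(m_j)>0$ from both sets $\pm H_j(\mathcal B_j)$.

Suppose that a solution has $\|z\|\le m$ for an integer $m\ge1$, and $r\to d$. Then $\omega$ is bounded, so $\dot r$ is uniformly continuous. Barbalat's lemma gives $\dot r\to0$, so $\alpha$ tends to a multiple of $\pi$. By \eqref{rel}, $d\int\omega=\pm\int v+o(1)$ on unit intervals, with a fixed sign. Along the indices with $m_j=m$, Gronwall's inequality now gives $H_j(z(t_j))=\pm I_j+o(1)$. This contradicts the choice of $I_j$.
\end{proof}

\begin{remark}
By (a), the single state in Theorems~\ref{thm:main} and~\ref{thm:env} cannot be removed. By (b), convergence and the turn-rate bound cannot both be uniform in the initial heading. Each of our controllers attains one of the two. Under \eqref{ctrl}, the turn-rate bound is uniform and the constant $C$ in Theorem~\ref{thm:main}(b) is not. Under \eqref{tuning2}, the envelope is uniform and the transient peak of $\omega$ is not. Part (c) explains why the second controller uses a growing gain.
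\end{remark}

\section{Conclusion and Future Remarks}
We showed that safe and secure circumnavigation of a stationary point target can be achieved from every admissible initial condition, by an analytic, time-invariant, range-only controller with one state. Topology forces a second limiting motion, and the two rest points of the filter place that motion on the desired circle. With a shrinking envelope, the same structure handles an unknown speed and a slower maneuvering convex target.

The results are theoretical and assume exact range measurements. We have not computed $\epsilon_0$, and we report no simulations or experiments. High gain amplifies noise, so in practice $\psi$ would be kept above a positive level, in which case Lemma~\ref{lem:safe} still gives \eqref{envelope}. It remains open whether a one-state design can achieve the conclusion of Theorem~\ref{thm:main} with arbitrary positive gains.

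\appendix

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
(a) Fix $E\in(\ls e,1)$, and consider large $s$. Wherever $|\sin x|\ge E$, the point $x$ moves towards the nearest even multiple of $\pi$ at a speed bounded away from zero. If this ever happens, $x$ enters the interval of radius $\arcsin E$ about that multiple and remains there. In either case, $|\sin x|\le E$ eventually. By continuity, $x$ stays in one component of this set. Let $E$ decrease to $\ls e$.

(b) For $\lambda\ge\lambda_0$, use variation of constants. For $\lambda\le-\lambda_0$, if $|x(s)|$ exceeded $\sup_{[s_1,\infty)}|e|$, the excess would grow exponentially. This is impossible, since $x$ is bounded.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:env}]
Fix a small $\iota>0$. Let $\mathcal S_m$ consist of the admissible initial conditions for which, at all $t\ge m$, we have $|y|,|z|\le\iota$ and $\alpha$ is within $\iota$ of $\pi-\arcsin(w/v)$, modulo $2\pi$. These sets are relatively closed and increase with $m$. Their union contains every initial condition with $\varsigma=-1$.

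The flow from time $0$ to time $m$ has a locally Lipschitz inverse. So it suffices to show that the image of $\mathcal S_m$ has measure zero for all large $m$. By Fubini's theorem, this follows if two solutions from $\mathcal S_m$ with the same $p(m)$ and $z(m)$ must have the same heading at time $m$.

Suppose they do not. Let $D$ denote the second solution minus the first, ordered and lifted so that $0<D\theta(m)\le2\iota$. Use the $s$-scale of the first solution. Put
\[
x_1\triangleq D\beta,\qquad x_2\triangleq D\theta+D\beta,\qquad x_3\triangleq Dz-D\theta,
\]
and consider the region
\begin{equation}\label{cone}
|x_1|\le\tfrac17x_2,\ \ |x_3|\le\tfrac{10}7x_2,\ \ \|Dp\|\le\iota x_2,\ \ 0<x_2\le1 .
\end{equation}
All these inequalities are strict at time $m$. Below, the constants in $O(\cdot)$ do not depend on $\iota$ or $m$.

As long as \eqref{cone} has held, $Dy,Dz,D\theta$ are $O(x_2)$. Also, $D\nu,Dw,D\theta^\star$ are $O(\|Dp\|)=O(\iota x_2)$, because $\mathbf n$ and $v_T$ are Lipschitz in $p$. By \eqref{facts}, the ratio of the two values of $G$ is $1+O(x_2)$. It multiplies the right-hand sides for $y',z',\theta'$, which are $O(\iota)$. Take $m$ so large that $|\dot\psi|\le\iota$ on $[m,\infty)$. Subtracting the equations gives
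\begin{align*}
(Dy)'&=-c\,D\theta+O(\iota x_2),\qquad c_0\le-c\le v_{\max},\\
(Dz)'&=\kappa D\beta+O(\iota x_2),\\
(D\theta)'&=\kappa D\beta+kDz+O(\iota x_2).
\end{align*}
This is \eqref{three} with $(a,z)$ replaced by $(D\theta,Dz)$, with $g=1$, and with forcing terms $O(\iota x_2)$. In \eqref{cone}, $|x|_*=x_2/7$. For small $\iota$, the estimate \eqref{smallgain} thus gives $|e|_*\le0.9x_2/7$.

It follows that $x_2'\ge0.1c_0x_2$. It also follows that $|x_1|$ and $|x_3|$ are decreasing whenever they reach their bounds in \eqref{cone}. Finally, for large $m$,
\[
\|(Dp)'\|\le v_{\max}\ell\psi(m)|D\theta|<\iota x_2' .
\]
Hence \eqref{cone} persists until $x_2=1$, which happens in finite time. But at that time $x_2=Da+D\theta^\star+D\beta=O(\iota)$. For small $\iota$, this is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{SJ} A. Singh and A. Jain, ``Range-only dynamic output feedback controller for safe and secure target circumnavigation,'' arXiv:2501.08058.
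\bibitem{MTS} A. S. Matveev, H. Teimoori, and A. V. Savkin, ``Range-only measurements based target following for wheeled mobile robots,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{MH} A. S. Matveev, M. C. Hoy, K. S. Ovchinnikov, A. M. Anisimov, and A. V. Savkin, ``Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries,'' arXiv:1504.01977.
\bibitem{Cao} Y. Cao, ``UAV circumnavigating an unknown target under a GPS-denied environment with range-only measurements,'' \emph{Automatica}, vol.~55, 2015.
\bibitem{Dong} F. Dong, K. You, L. Xie, and Q. Hu, ``Coordinate-free circumnavigation of a moving target via a PD-like controller,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, 2022; arXiv:2002.06507.
\bibitem{MSS} A. S. Matveev, A. A. Semakova, and A. V. Savkin, ``Tight circumnavigation of multiple moving targets based on a new method of tracking environmental boundaries,'' \emph{Automatica}, vol.~79, 2017.
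\bibitem{Wang} J. Wang, B. Ma, and K. Yan, ``Target circumnavigation of mobile robots using range-only measurements,'' 2024.
\bibitem{Bhati} G. S. Bhati, A. Vaishnavi, and A. Jain, ``Safe circumnavigation of a hostile target using range-based measurements,'' arXiv:2501.06528.
\bibitem{Multi} S. Singh, A. Singh, A. Tiwari, L. Bri\~n\'on-Arranz, and K. Fujisawa, ``Safe circumnavigation on heterogeneous orbits: A range-only HOCBF-QP framework for nonholonomic multi-agent systems,'' arXiv:2611.09112.
\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol.~39, 2000.
\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
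\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, 2002.
\bibitem{LT} J. G. Lee and S. Trenn, ``Asymptotic tracking via funnel control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{DSB} D. Dennst\"adt, J. Schaa, and T. Berger, ``Funnel control with input filter for nonlinear systems of relative degree two,'' arXiv:2512.17806.
\bibitem{Adler} R. Adler, ``A study of locking phenomena in oscillators,'' \emph{Proc. IRE}, vol.~34, 1946.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
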